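# A TWO-DIMENSIONAL LIMIT ON BIAS REDUCTION FOR LOCAL ORDER PRESERVING HAZARD RATE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ideal square root law estimator of a hazard rate has nonnegative weights and mean square error of order $n^{-8/9}$, but it is built from the true hazard. We ask how much of that knowledge is indispensable. For censored data, consider any estimator, linear or not, that cannot decrease when a censored time is relabelled as a failure, and that uses the labels only within distance $n^{-\kappa}$ of the point of estimation, for some $\kappa>0$. Fix the law of the observed times, and collect the infinitely differentiable hazards, strictly between zero and the total exit rate, at which the mean integrated square error improves on $n^{-4/5}$ by a power of $n$. We prove that, at every interior point, their Taylor polynomials of any given degree form a set of Hausdorff dimension at most two. Conversely, such an estimator can attain $n^{-8/9}$ on all smooth positive solutions of any given smooth second order differential equation. We also obtain the sharp dimension for nonlocal estimators of polynomial hazards and for estimation of quadratic hazards at a single point.

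*Key words and phrases.* Hazard rate estimation, censoring, variable bandwidth, saturation, superefficiency, Hausdorff dimension, restricted projections.

## 1. Introduction.

Suppose that $n$ individuals leave a study at times $X_1,\dots,X_n$. Let $\Delta_i=1$ if the $i$th exit is a failure and $\Delta_i=0$ if it is censored. The Nelson–Aalen measure $d\hat\Lambda$ puts mass $\Delta_{(i)}/(n-i+1)$ at the order statistic $X_{(i)}$, and the standard kernel estimator of the hazard rate $\lambda$ is

$$U(x)=\int K_h(y-x)\,d\hat\Lambda(y),\qquad K_h(u)=h^{-1}K(u/h).\tag{1}$$

It goes back to Watson and Leadbetter (1964), and under censoring to Ramlau-Hansen (1983) and Tanner and Wong (1983). For a nonnegative kernel its optimal mean square error is in general of order $n^{-4/5}$.

Bagkavos and Patil (2009) carried the square root law of Abramson (1982) and Hall and Marron (1988) over to hazard rates. Working with complete samples, they studied

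$$\tilde\lambda(x)=\frac1h\int\lambda_0(y)^{1/2}K\Big(\frac{x-y}{h}\lambda_0(y)^{1/2}\Big)\,d\hat\Lambda(y),\tag{2}$$

and obtained the rate $n^{-8/9}$ in the *ideal* case $\lambda_0=\lambda$. Their *adaptive* estimator takes a pilot estimate for $\lambda_0$. The aim is the accuracy of a fourth order kernel without its negative weights. For densities, see also Terrell and Scott (1992) and Giné and Sang (2013).

The estimators (1) and (2) are more than nonnegative. They are *order preserving*: relabelling a censored time as a failure cannot lower the estimate anywhere. This is the form that nonnegativity takes under competing risks. Apply a method to the deaths from one cause and then to the deaths from a larger group of causes. The difference estimates the hazard of the remaining causes, and order preservation says that it is never negative. The adaptive estimator loses this property (Section 4).

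It is therefore natural to ask how much an order preserving estimator must know about $\lambda$ in advance to obtain a faster rate. A worst-case lower bound cannot answer this, since (2) is faster at any one prescribed smooth hazard. What is needed is the size of the set of *all* hazards at which a single estimator is faster.

Section 2 shows that a local estimator must know everything but two parameters. With the law of the $X_i$ held fixed, the vectors $(\lambda(x_0),\dots,\lambda^{(k)}(x_0))$ of the smooth hazards at which the integrated error gains a power of $n$ form a set of Hausdorff dimension at most two. This holds for every $k$ and every interior $x_0$. The estimator (2) already attains the bound, and so does a construction based on an arbitrary second order differential equation. Section 3 shows that neither locality nor integration of the error can be dropped, and finds the dimensions that replace two for polynomial hazards. Examples are in Section 4 and the lemmas are in the Appendix.

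The closest earlier results belong to the saturation theory of positive linear operators. There, the functions approximated at an exceptional rate solve a linear second order equation; see Bajšanski and Bojanić (1964), whose device of touching by a parabola we use, and DeVore (1972). Barles and Souganidis (1991) connect nonlinear monotone schemes with second order equations. In statistics, Le Cam (1953) showed that parametric superefficiency is confined to a null set, and Hjort and Glad (1995) constructed smoothers with reduced bias on a chosen parametric family. We know of no earlier dimension bound for nonlinear order preserving estimators.

The difficulty is that a nonlinear estimator need not have a bias expansion, and its exceptional set can be a fractal. We show that a family of curves of dimension greater than two contains pairs that nearly touch, in a way that no order preserving estimator can resolve. The main outside tool is the restricted projection theorem of Gan, Guo and Wang (2024).

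## 2. Local estimators and mean integrated square error analysis.

Follow-up ends at time $T$. The $X_i$ are independent with a continuous positive hazard $\alpha$ on $[0,T]$, the total exit rate. Survivors have $X_i=T$ and $\Delta_i=0$. Given the times, the other labels are independent, with

$$P(\Delta_i=1\mid X_1,\dots,X_n)=\lambda(X_i)/\alpha(X_i).$$

Under independent censoring, $\alpha-\lambda$ is the censoring hazard. Our lower bounds hold for each fixed $\alpha$, even if it is known.

Fix a compact interval $J\subset(0,T)$ of positive length. An estimator $\hat\lambda_n(x)$ is a Borel function of $x\in J$ and the data. We use two conditions.

**C.1** (Order preservation.) $\hat\lambda_n(x)$ is nondecreasing in each $\Delta_i$.

**C.2** (Locality.) For some $\kappa>0$ and all large $n$, $\hat\lambda_n(x)$ does not depend on the labels $\Delta_i$ for which $|X_i-x|>n^{-\kappa}$.

Dependence on the times is unrestricted. Write

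$$r_n(x,\lambda)=\mathbb E_\lambda\{\hat\lambda_n(x)-\lambda(x)\}^2,\qquad R_n(\lambda)=\int_Jr_n(x,\lambda)\,dx,$$

and define the exceptional set of the sequence $\hat\lambda_n$ by

$$\mathcal E=\{\lambda\in C^\infty[0,T]:\ 0<\lambda<\alpha,\ \ R_n(\lambda)=O(n^{-\rho})\text{ for some }\rho>4/5\}.$$

For $B\ge1$, let $\mathcal C(N,B)$ consist of the $\lambda\in C^N[0,T]$ with $1/B\le\lambda\le\alpha-1/B$ and $|\lambda^{(i)}|\le B$ for $i\le N$. The Hausdorff content $\mathcal H^s_\infty(A)$ is the infimum of $\sum_i(\operatorname{diam}A_i)^s$ over countable covers of $A$. The Hausdorff dimension $\dim A$ is the infimum of the $s$ for which the content vanishes. Throughout, $C$ and $c$ denote positive constants that do not depend on $n$.

**Theorem 2.1.** *Let $x_0$ be an interior point of $J$, let $k\ge2$, and put $j_k\lambda=(\lambda(x_0),\dots,\lambda^{(k)}(x_0))$.*

*(a) Every sequence of estimators satisfying C.1 and C.2 has*

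$$\dim\{j_k\lambda:\lambda\in\mathcal E\}\le2 .$$

*(b) Given $2<s\le3$, $\rho>4/5$ and $\kappa>0$, there are $N$ and $c_0>0$, depending only on $k,s,\rho,\kappa$, with the following property. For each $B$ and all sufficiently large $n$, every order preserving estimator that uses only the labels within distance $n^{-\kappa}$ satisfies*

$$\mathcal H^s_\infty\{j_k\lambda:\ \lambda\in\mathcal C(N,B),\ R_n(\lambda)\le n^{-\rho}\}\le n^{-c_0}.\tag{3}$$

*Proof.* We prove (b) first. On a short interval around $x_0$ the hazards are replaced by their Taylor polynomials. If (3) fails, Lemma A.3 produces two of them that nearly touch at a point where both are estimated accurately. Lemma A.1 rules this out.

The order in which the constants are chosen matters. Write $s=2+5\eta$, choose an integer $a\ge(3k+2)/\eta$, and put $b=a+1$ and $L=(b+1)/(5\eta)$. Next choose an integer $M$ such that

$$M\ge2L+3,\qquad \frac52(M-L-2)-\frac L2>\frac{2M+1}{\rho},\qquad \frac{\kappa(2M+1)}{\rho}>L.\tag{4}$$

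This is possible because $2/\rho<5/2$. Finally put $N=aM$.

Let $\sigma$ be the smallest integer power of $2$ with $\sigma^{2M+1}\ge n^{-\rho}$, and set

$$w=\sigma^{1/a},\qquad\delta=\sigma^M=w^N.$$

Then $n\asymp\sigma^{-(2M+1)/\rho}$, so that (4) gives

$$n\,\sigma^{5(M-L-2)/2}=o(\sigma^{L/2}),\qquad n^{-\kappa}=o(\sigma^L).\tag{5}$$

Take $n$ so large that $w\le1/2$ and $[x_0-w,x_0+w]\subset J$. Let $\mathcal A$ be the set of hazards in (3). We show that $\mathcal H^s_\infty(j_k\mathcal A)\le w$, which gives (3) for any $c_0<\rho/\{a(2M+1)\}$. Suppose that the content exceeds $w$.

Identify $p\in\mathbb R^N$ with the polynomial $p(t)=\sum_{i<N}p_it^i/i!$. For $\lambda\in\mathcal A$, let $P_\lambda$ be the point of the unit ball with coordinates $\lambda^{(i)}(x_0)w^i/(2B)$, $0\le i<N$. By Taylor's theorem,

$$|w^i\lambda^{(i)}(x_0+wt)-2BP_\lambda^{(i)}(t)|\le B\delta,\qquad|t|\le1,\quad i=0,1,2.\tag{6}$$

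The vector $j_k\lambda$ is the image of $P_\lambda$ under a linear map of norm $2Bw^{-k}$. Hence the closure of $\{P_\lambda:\lambda\in\mathcal A\}$ has $s$-content at least $cw^{3k+1}$. By Frostman's lemma it carries a probability measure $\mu$ such that, for every ball $\mathbb B(p,u)$ of radius $u$,

$$\mu(\mathbb B(p,u))\le Cw^{-3k-1}u^s\le\sigma^{-\eta}u^s.$$

On the support of $\mu$ we have $|p_i|\le\sigma$ for $i\ge a$. The support therefore meets at most $C\sigma^{-a}\le\sigma^{-b}$ dyadic cubes of side $\sigma$. It is here that $b$, and hence $L$, is seen not to depend on $N$.

Choose a Borel map $p\mapsto\lambda_p\in\mathcal A$ on $\operatorname{supp}\mu$, with finitely many values, such that $|P_{\lambda_p}-p|\le\delta$. Put

$$G=\{(t,p)\in[-1,1]\times\operatorname{supp}\mu:\ r_n(x_0+wt,\lambda_p)\le\delta^2\}.$$

Since $R_n(\lambda_p)\le\sigma\delta^2\le w\delta^2$, Markov's inequality shows that each $p$ has $(t,p)\in G$ for at least half of the $t\in[-1,1]$.

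Apply Lemma A.3 with $m=2$ and $e_t=(1,0)$. It yields $(t,p),(t,q)\in G$ and a number $z$ such that

$$\delta/\sigma\le z\le\sigma^{M-L-2},$$

$$(p-q)(t)=z+O(\delta),\qquad(p-q)'(t)=O(\delta),\qquad(p-q)''(t)\le-\sigma^L.$$

Let $x=x_0+wt$ and $g=\lambda_p-\lambda_q$. From (6) and $\sigma\le w\le1/2$ we obtain, for large $n$,

$$z\le g(x)\le Cz,\qquad|g'(x)|\le C\delta/w\le Cz,\qquad g''(x)\le-\sigma^L/w^2\le-4\sigma^L.$$

As $|g'''|\le2B$, the second part of (5) gives $g''\le-2\sigma^L$ on $W=[x-n^{-\kappa},x+n^{-\kappa}]$. Consequently

$$g(y)\le Cz-\sigma^L(y-x)^2,\qquad y\in W.$$

By the first part of (5), Lemma A.1 applies, and

$$\max\{r_n(x,\lambda_p),r_n(x,\lambda_q)\}\ge\frac{z^2}{16}\ge\frac{\delta^2}{16\sigma^2}>\delta^2.$$

This contradicts the definition of $G$. None of the thresholds on $n$ involved the estimator, so (b) is proved.

For (a), fix $s\in(2,3]$. Each member of $\mathcal E$ lies in one of the countably many sets

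$$\{\lambda\in\mathcal C(N,B):R_n(\lambda)\le n^{-\rho}\text{ for all }n\ge n_1\},$$

where $\rho>4/5$ is rational, $N$ is given by (b), and $B,n_1$ are integers. Letting $n\to\infty$ in (3), the image of each set under $j_k$ has zero $s$-content. Hence so does $j_k\mathcal E$. Now let $s\downarrow2$. □

The solutions of a second order differential equation depend on two parameters. The next theorem shows that any smooth equation can be prescribed. Let $K$ be a bounded symmetric probability density on $[-1,1]$, with $\mu_2=\int u^2K(u)\,du$.

**Theorem 2.2.** *Let $F$ be continuously differentiable on $J\times(0,\infty)\times\mathbb R$. There is a nonnegative estimator, satisfying C.1 and C.2 and not depending on $\alpha$, such that*

$$\sup_{x\in J}r_n(x,\lambda)=O(n^{-8/9})$$

*for every hazard $\lambda\le\alpha$ that is positive and four times continuously differentiable near $J$ and satisfies $\lambda''=F(x,\lambda,\lambda')$ on $J$. In particular, the bound in Theorem 2.1(a) is attained.*

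*Proof.* Take $h=n^{-1/9}$ in (1) and define the slope estimate

$$V(x)=\frac1{\mu_2h^2}\int(y-x)K_h(y-x)\,d\hat\Lambda(y).$$

Let $F_n(x,u,v)$ be the value of $F$ after $u$ is clipped to $[1/B_n,B_n]$ and $v$ to $[-B_n,B_n]$. Let $B_n\to\infty$ so slowly that $F_n$ has Lipschitz constant at most $1/h$ in each of $u$ and $v$. For the finitely many $n$ at which this is impossible, put $F_n=0$. Set

$$\hat\lambda_n(x)=\big[U(x)-\tfrac12\mu_2h^2F_n(x,U(x),V(x))\big]_+.\tag{7}$$

Condition C.2 holds with $\kappa=1/9$. Changing one label from $0$ to $1$ raises $U$ by some $\xi\ge0$ and changes $V$ by at most $\xi/(\mu_2h)$. The term subtracted in (7) then changes by at most $\frac12(\mu_2h+1)\xi\le\xi$. This proves C.1.

Define $\bar U,\bar V$ by putting $\lambda(y)\,dy$ in place of $d\hat\Lambda(y)$. Uniformly on $J$,

$$\bar U=\lambda+\tfrac12\mu_2h^2\lambda''+O(h^4),\qquad\bar V=\lambda'+O(h^2).$$

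For large $n$ these values are not clipped, so the differential equation gives

$$\bar U-\tfrac12\mu_2h^2F_n(x,\bar U,\bar V)=\lambda+O(h^4).$$

It follows that $|\hat\lambda_n-\lambda|\le2|U-\bar U|+h|V-\bar V|+O(h^4)$. By Lemma A.4 the mean square of the right side is $O((nh)^{-1}+h^8)=O(n^{-8/9})$.

For $F=0$, the set $\mathcal E$ contains all affine hazards strictly between $0$ and $\alpha$. This gives the last assertion. □

**Remark 2.1.** For a fixed smooth positive $\lambda_0$ and $h=n^{-1/9}$, the estimator (2) satisfies C.1 and C.2. By McKay's expansion (Giné and Sang, 2013, Proposition 1), replacing $d\hat\Lambda$ by a smooth $\lambda(y)\,dy$ in (2) gives

$$\lambda+\tfrac12\mu_2h^2(\lambda/\lambda_0)''+O(h^4)$$

uniformly on $J$. Thus (2) attains $n^{-8/9}$ on the two-parameter family $(\theta_1+\theta_2x)\lambda_0(x)$. By Theorem 2.1, no modification that retains C.1 and C.2 can raise this dimension.

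**Remark 2.2.** Holding $\alpha$ fixed means that the censoring hazard varies with $\lambda$, as is appropriate when censoring is unknown. Consider the smooth positive hazards at which an estimator gains a power of $n$ under *every* smooth positive censoring hazard. Each belongs to $\mathcal E$ for some constant integer $\alpha$, so Theorem 2.1(a) holds for this set too. Some such freedom is necessary. If the censoring hazard is known, and in particular if there is no censoring, $\lambda$ can be estimated from the times alone and C.1 is no restriction.

## 3. Nonlocal and pointwise estimation.

Without C.2, an estimator can use distant labels to offset negative weights. For polynomial hazards this raises the dimension, but one full parameter is still lost. Let $\mathcal P_d$ be the $(d+1)$-dimensional space of polynomials of degree at most $d$.

**Theorem 3.1.** *Let $d\ge2$. Every sequence of estimators satisfying C.1 has $\dim(\mathcal E\cap\mathcal P_d)\le d$. Equality holds for some sequence of nonnegative estimators satisfying C.1.*

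*Proof.* The two hazards in Lemma A.1 must now be compared on all of $[0,T]$. We arrange this by a linear change of coordinates.

Let $x(t)$ map $[-1,1]$ affinely onto $J$. For a polynomial $Q(t,y)$ of degree at most $d-2$ in each variable, put

$$v_t(y)=(y-x(t))^2Q(t,y).$$

The coefficients of $1,t,\dots,t^d$ in $v_t$ are $d+1$ elements of $\mathcal P_d$. Their determinant is a polynomial in the coefficients of $Q$, and it is nonzero at $Q=(y-x(t))^{d-2}$. We can therefore choose $Q$ near the constant $2$ so that the determinant is nonzero and $Q\ge1$ on $[-1,1]\times[0,T]$.

Identify $\mathbb R^{d+1}$ with polynomials as before, and let $\pi_t^dp=(p(t),\dots,p^{(d-1)}(t))$. The kernel of $\pi_t^d$ is spanned by $u_t=(\,\cdot-t)^d/d!$, whose coefficients in $t$ also form a basis. Fix $B$. Matching the two bases and rescaling gives a linear isomorphism $\Phi:\mathcal P_d\to\mathbb R^{d+1}$ that maps $\mathcal P_d\cap\mathcal C(d,B)$ into the unit ball and satisfies $\Phi v_t=c_1u_t$ for all $t$, with $c_1>0$.

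The constant $1$ is not a multiple of $v_t$, so $f_t=\pi_t^d\Phi1\ne0$. By continuity, $|f_t|$ lies between two positive constants.

Fix $\rho>4/5$, $n_1$, and $s=d+5\eta$ with $0<\eta\le1/5$. It suffices to show that

$$\mathcal A=\{\lambda\in\mathcal P_d\cap\mathcal C(d,B):R_n(\lambda)\le n^{-\rho}\text{ for all }n\ge n_1\}$$

has zero $s$-content. Otherwise the closure of $\Phi\mathcal A$ carries a probability measure with $\mu(\mathbb B(p,u))\le Cu^s$.

Put $b=d+2$ and $L=(b+1)/(5\eta)$. Choose $M$ satisfying the first two inequalities in (4), and define $\sigma$ and $\delta$ as before. Choose a finitely valued Borel map $p\mapsto\lambda_p\in\mathcal A$ on $\operatorname{supp}\mu$ with $|\Phi\lambda_p-p|\le\delta$, and let

$$G=\{(t,p):r_n(x(t),\lambda_p)\le\delta^2\}.$$

Since $R_n(\lambda_p)\le\sigma\delta^2$, the hypotheses of Lemma A.3 hold for large $n$, with $m=d$, $N=d+1$ and $e_t=f_t/|f_t|$.

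Let $t,p,q,z$ be given by that lemma. Put $g=\lambda_p-\lambda_q$, $z'=z/|f_t|$ and $P=\Phi(g-z')$. Then $\pi_t^dP=O(\delta)$. Also, because $z\le\sigma^{L+1}$, the constant $P^{(d)}$ is at most $-\sigma^L/2$. Expanding $P$ about $t$ and applying $\Phi^{-1}$ gives

$$g=z'+c_1^{-1}P^{(d)}v_t+O(\delta)\quad\text{uniformly on }[0,T].$$

With $x=x(t)$, it follows that $g(x)\ge cz$ and $g(y)\le Cz-c\sigma^L(y-x)^2$ on $[0,T]$. By the first part of (5) and Lemma A.1 with $W=[0,T]$, one of the two risks at $x$ is at least $cz^2>\delta^2$. This contradicts the definition of $G$.

For equality, let $\Gamma$ be the reproducing kernel of $\mathcal P_d$ in $L^2[0,T]$. Take $C_0\ge\sup|\Gamma|$ and $0<I<T\min\alpha$. The estimator

$$\Big[\int_0^T\{\Gamma(x,y)+C_0\}\,d\hat\Lambda(y)-C_0I\Big]_+$$

satisfies C.1. By Lemma A.4 it has $R_n(\lambda)=O(n^{-1})$ for all $\lambda\in\mathcal P_d$ with $0<\lambda<\alpha$ and $\int_0^T\lambda=I$. These form a nonempty relatively open subset of a hyperplane. □

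For quadratic hazards, then, the integrated error can gain a power of $n$ in two dimensions only, however small the power. At a single point the answer depends on the rate.

**Theorem 3.2.** *Fix $x_0\in J$ and $4/5<\rho<1$. The supremum, over sequences satisfying C.1, of*

$$\dim\{\lambda\in\mathcal P_2:\ 0<\lambda<\alpha,\ r_n(x_0,\lambda)=O(n^{-\rho})\}$$

*equals $4/\rho-2$. It is unchanged if C.2 is imposed as well.*

*Proof.* Put $H=5-4/\rho\in(0,1)$ and write $\lambda(y)=\beta_0+\beta_1(y-x_0)+\beta_2(y-x_0)^2$.

For the upper bound it suffices to consider the set $\mathcal A$ of quadratics in $\mathcal C(2,B)$ with $r_n(x_0,\lambda)\le Bn^{-\rho}$ for all $n\ge B$. We claim that any two members $\beta,\beta'$ of $\mathcal A$ satisfy

$$z:=\beta_0-\beta_0'>0,\quad|\beta_1-\beta_1'|\le z\qquad\Longrightarrow\qquad\beta_2'-\beta_2\le Cz^H.\tag{8}$$

Assume $\theta=\beta_2'-\beta_2>0$, and take the least $n\ge B$ with $Bn^{-\rho}<z^2/16$. Then $n\le Cz^{-2/\rho}$. The difference of the two hazards is at most $(1+T)z-\theta(y-x_0)^2$, yet the conclusion of Lemma A.1 fails. Hence $\theta^{1/2}\le Cnz^{5/2}$, which is (8).

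Cut the $(\beta_0,\beta_1)$ plane into squares of side $\delta$. In a row with a fixed $\beta_1$ interval, list the occupied squares whose $\beta_0$ index has a given parity, with indices $i_1<\dots<i_R$. Let $l_j$ and $u_j$ be the infimum and supremum of $\beta_2$ over the members of $\mathcal A$ in the $j$th square. By (8),

$$u_j\le l_{j+1}+C(i_{j+1}-i_j)\delta^H,\qquad j<R.$$

Summation gives $\sum_j(u_j-l_j)\le C\delta^{H-1}$. Each row is thus covered by $C\delta^{H-2}$ cubes of side $\delta$, and $\mathcal A$ by $C\delta^{H-3}$ cubes. So $\dim\mathcal A\le3-H=4/\rho-2$.

Conversely, let $H<H'<1$. Almost every path of fractional Brownian motion of index $H'$ on a compact interval is Hölder continuous of order $H$ and has a graph of dimension $2-H'$ (Falconer, 2003, Chapter 16). Let $\omega$ be a small multiple of such a path on a compact interval $I\subset(0,\min\alpha)$, extended continuously by constants. The quadratics with $\beta_0\in I$, $|\beta_1|$ small and $\beta_2=\omega(\beta_0)$ lie strictly between $0$ and $\alpha$. They form a set of dimension at least $3-H'$.

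For these hazards and small $h$ we have $\bar U(x_0)=\psi(\beta_0)$, where $\psi(u)=u+\mu_2h^2\omega(u)$. Define

$$\hat\beta=\sup\{u:\psi(u)\le U(x_0)\}.$$

This is a nondecreasing function of $U(x_0)$, and $\psi(\hat\beta)=U(x_0)$. Therefore $|\hat\beta-\beta_0|\le|U-\bar U|+Ch^2|\hat\beta-\beta_0|^H$, which implies

$$|\hat\beta-\beta_0|\le2|U-\bar U|+Ch^{2/(1-H)}.$$

With $h=n^{\rho-1}$, conditions C.1 and C.2 hold, and Lemma A.4 gives mean square error $O(n^{-\rho})$. Now let $H'\downarrow H$. □

**Remark 3.1.** At the rate $n^{-8/9}$, the dimension for quadratics is $5/2$ at one point and $2$ on an interval. Theorem 2.1 therefore cannot be proved by examining the error at one point at a time.

## 4. Examples.

We first check that the adaptive estimator violates C.1. Take the Epanechnikov kernel and $n=2$, with $X_1=2$ and $X_2=2.01$. Use (1) with bandwidth $3/4$ as the pilot $\lambda_0$, and $h=1$ in (2). For the labels $(0,1)$, the pilot equals $1$ at $X_2$, and the estimate at $x=2.9$ is $\frac34(1-0.89^2)\approx0.156$. For the labels $(1,1)$, the pilot exceeds $1.49$ at both times. Both windows then have radius below $0.82$, and the estimate at $2.9$ is zero. The estimated hazard from one cause exceeds that from all causes.

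Next, several standard two-parameter families solve second order equations.

| Family | Hazard | $F(x,u,v)$ |
|---|---|---|
| Gompertz | $\theta_1e^{\theta_2x}$ | $v^2/u$ |
| Weibull, $\theta_2\ge0$ | $\theta_1x^{\theta_2}$ | $v^2/u-v/x$ |
| Generalized Pareto | $(\theta_1+\theta_2x)^{-1}$ | $2v^2/u$ |

For each family, (7) is a feasible local order preserving estimator with rate $n^{-8/9}$ at every member that is bounded by $\alpha$.

A third parameter cannot be added. For the Gompertz–Makeham hazards $\theta_0+\theta_1e^{\theta_2x}$ with positive parameters, the map $\theta\mapsto j_2\lambda$ has a smooth inverse. By Theorem 2.1, the parameters belonging to $\mathcal E$ form a set of dimension at most two, for every estimator satisfying C.1 and C.2. The same holds in any family of smooth hazards, with any number of parameters, for which some map $\theta\mapsto j_k\lambda_\theta$ is an immersion.

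## 5. Conclusions.

Under unknown censoring, the dependence of the ideal variable bandwidth estimator on the true hazard cannot be removed while it stays local and order preserving. Any such estimator improves the integrated rate $n^{-4/5}$ by a power of $n$ on a set of smooth hazards whose Taylor coefficients have dimension at most two. The solutions of any smooth second order equation can be included in that set.

Two questions remain open. Our argument does not cover improvements smaller than every power of $n$. It also uses a number of derivatives that grows as $\rho\downarrow4/5$ or $s\downarrow2$, so the exact dimension for hazards with a fixed finite number of derivatives is unknown.

## Appendix A. Lemmas.

The first lemma combines Le Cam's two-point method with a monotone coupling.

**Lemma A.1** (Nearly touching hazards). *Assume C.1. Let $x\in J$, and suppose that $\hat\lambda_n(x)$ uses only the labels of times in an interval $W\subset[0,T]$. Let $\lambda_1,\lambda_2\in\mathcal C(0,B)$ and $g=\lambda_1-\lambda_2$. Suppose that $g(x)>0$ and, for some $D,\theta>0$,*

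$$g(y)\le D-\theta(y-x)^2\ \text{ on }W,\qquad8BnD^{5/2}\le\theta^{1/2}.$$

*Then $\max\{r_n(x,\lambda_1),r_n(x,\lambda_2)\}\ge g(x)^2/16$.*

*Proof.* Let $\lambda_3=\min(\lambda_1,\lambda_2)$ on $W$ and $\lambda_3=\lambda_1$ elsewhere. Write $P_j$ for the law of the sample under $\lambda_j$, and let

$$A=\{\hat\lambda_n(x)\ge(\lambda_1(x)+\lambda_2(x))/2\}.$$

Generate the labels as $\mathbf 1\{\xi_i\le\lambda_j(X_i)/\alpha(X_i)\}$, with common times and common uniform variables $\xi_i$. Since $\lambda_3\le\lambda_2$ on $W$, this shows that $P_2(A)\ge P_3(A)$.

The Kullback–Leibler divergence of $P_3$ from $P_1$ is at most $n$ times the chi-square divergence for one observation. With $S(y)=\exp(-\int_0^y\alpha)$, this bound is

$$n\int_WS\,g_+^2\Big(\frac1{\lambda_1}+\frac1{\alpha-\lambda_1}\Big)dy\le2Bn\cdot2D^{5/2}\theta^{-1/2}\le\frac12.$$

Pinsker's inequality gives $|P_3(A)-P_1(A)|\le1/2$, and so $P_1(A^c)+P_2(A)\ge1/2$. Under one of $\lambda_1,\lambda_2$, the error is therefore at least $g(x)/2$ with probability at least $1/4$. □

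For the next two lemmas, $p\in\mathbb R^N$ is identified with $p(t)=\sum_{i<N}p_it^i/i!$, and

$$\pi_t^mp=(p(t),\dots,p^{(m-1)}(t)).$$

Let $\gamma(t)=(t,t^2/2!,\dots,t^N/N!)$, so that $p^{(i)}(t)=\langle p,\gamma^{(i+1)}(t)\rangle$. Let $\Pi_t$ be the orthogonal projection onto the span of $\gamma'(t),\dots,\gamma^{(m)}(t)$. Then $|\pi_t^mp|\asymp|\Pi_tp|$, uniformly for $|t|\le1$.

We use two published results.

*Frostman's lemma* (Mattila, 1995, Theorem 8.8). A compact set $A\subset\mathbb R^N$ with $\mathcal H^s_\infty(A)>0$ carries a probability measure with $\mu(\mathbb B(p,u))\le Cu^s/\mathcal H^s_\infty(A)$ for all balls. The constant depends only on $N$ and $s$.

*The restricted projection theorem* (Gan, Guo and Wang, 2024, Theorem 2.1). Let $N\ge2$, $1\le m\le N$, $0<\beta<m$ and $\varepsilon>0$. For each $t\in\Theta=\delta\mathbb Z\cap[-1,1]$, tile $\mathbb R^N$ by boxes with $m$ sides of length $\delta$, parallel to the range of $\Pi_t$, and $N-m$ sides of length $1$. Let $\mathbb W$ be a collection of boxes from these tilings. Let $\nu$ be a finite nonzero measure on the unit ball with $\nu(\mathbb B(p,u))\le Au^\beta$ for all balls. If each point of $\operatorname{supp}\nu$ lies in at least $\delta^{\varepsilon-1}$ boxes of $\mathbb W$, then

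$$\#\mathbb W\ge c\,\nu(\mathbb R^N)A^{-1}\delta^{-1-\beta+C_N\sqrt\varepsilon}.\tag{9}$$

Here $c$ depends only on $N,m,\beta,\varepsilon$, and $C_N$ only on $N$.

**Lemma A.2** (Projections rarely concentrate). *Let $N\ge2$, $1\le m\le N$, $0<\beta\le m$ and $\zeta>0$. There are $c_2,\delta_0>0$, depending only on these numbers, with the following property. Let $\nu$ be a probability measure on the unit ball with $\nu(\mathbb B(p,u))\le Au^\beta$ for all balls. Let $t$ be uniform on $[-1,1]$, and let $p$ be independent of $t$ with law $\nu$. For $\delta\le\delta_0$, the inequality*

$$\nu\{q:|\pi_t^m(q-p)|\le\delta\}\le A\delta^{\beta-\zeta}\tag{10}$$

*fails with probability at most $\delta^{c_2}$.*

*Proof.* Necessarily $A\ge1$, so the hypothesis persists when $\beta$ is lowered. Lowering $\beta$ and $\zeta$ by the same small amount, we may assume $\beta<m$.

For $t'\in\Theta$, call a box of the corresponding tiling *heavy* if it contains a point $p$ of the unit ball with

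$$\nu\{q:|\Pi_{t'}(q-p)|\le C\delta\}>A\delta^{\beta-\zeta}.$$

Choose one such slab for each heavy box. These slabs have bounded overlap, so there are $O(A^{-1}\delta^{\zeta-\beta})$ heavy boxes for each $t'$, and $O(A^{-1}\delta^{\zeta-\beta-1})$ in all.

If (10) fails at $(t,p)$ and $|t-t'|\le\delta$, then $p$ lies in a heavy box for $t'$, provided that $C$ is large enough. Let $Z(p)=O(1/\delta)$ count the heavy boxes containing $p$. The probability of failure is then at most $\delta\int Z\,d\nu$.

Choose $\varepsilon$ with $C_N\sqrt\varepsilon\le\zeta/2$. Apply (9) to the restrictions of $\nu$ to compact subsets of $\{Z\ge\delta^{\varepsilon-1}\}$. This gives $\nu\{Z\ge\delta^{\varepsilon-1}\}=O(\delta^{\zeta/2})$. The probability of failure is therefore $O(\delta^\varepsilon+\delta^{\zeta/2})$. □

The next lemma is the geometric core of the paper. Counting at two scales, as in its proof, also occurs in the multislicing estimates of Bénard and He (2024).

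**Lemma A.3** (Existence of nearly touching pairs). *Let $1\le m<N$, $0<\eta\le1/5$, $s=m+5\eta$, $b>0$, $L=(b+1)/(5\eta)$ and $M\ge L+1$. Let $\sigma$ be an integer power of $2$, sufficiently small in terms of these numbers, and put $\delta=\sigma^M$.*

*Let $\mu$ be a probability measure on the unit ball of $\mathbb R^N$ such that $\mu(\mathbb B(p,u))\le\sigma^{-\eta}u^s$ for all balls, and whose support meets at most $\sigma^{-b}$ dyadic cubes of side $\sigma$. Let $G\subset[-1,1]\times\operatorname{supp}\mu$ be a Borel set such that each $p\in\operatorname{supp}\mu$ has $(t,p)\in G$ for at least half of the $t$. Let $e_t$, $|t|\le1$, be unit vectors in $\mathbb R^m$.*

*Then there are $(t,p),(t,q)\in G$ and a number $z$ such that*

$$\sigma^{M-1}\le z\le\sigma^{M-L-2},\qquad|\pi_t^m(p-q)-ze_t|\le\sqrt m\,\delta,\qquad(p-q)^{(m)}(t)\le-\sigma^L.$$

*Proof.* Constants depend only on $m,N,\eta,b,M$.

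*Step 1. Decomposition of $\mu$.* Start with $\mu'=\mu$. As long as $\mu'$ has mass at least $1/2$, choose a dyadic cube $Q$, of side $\ell(Q)\le\sigma$, that maximizes $\mu'(Q)/\ell(Q)^m$. Call the part of $Q$ not yet removed a *piece*, and remove it from $\mu'$.

Some cube of side $\sigma$ has ratio at least $\sigma^b/2$, while every cube has ratio at most $C\sigma^{-\eta}\ell(Q)^{5\eta}$. The maximum is therefore attained, at a cube with $\ell(Q)\ge\sigma^L$. Only finitely many such cubes meet the unit ball, so the procedure stops.

The pieces are disjoint and have total mass above $1/2$. Their cubes have $O(\log(1/\sigma))$ possible sides. Hence, for some $\tau\in[\sigma^L,\sigma]$, the pieces $E_j$ coming from cubes of side $\tau$ have total mass at least $c/\log(1/\sigma)$. We keep only these. Let $\nu_j$ be $\mu$ conditioned on $E_j$. Maximality of the ratio gives

$$\nu_j(\mathbb B(p,u))\le C(u/\tau)^m\qquad\text{for all }p,u.$$

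*Step 2. Choice of $t$.* Apply Lemma A.2 to $\nu_j$ at scale $\sqrt m\,\delta$, with $\beta=m$ and $\zeta=\eta/M$. For $t$ uniform and $p$ with law $\nu_j$, it shows that

$$(t,p)\in G\quad\text{and}\quad\nu_j\{q:|\pi_t^m(q-p)|\le\sqrt m\,\delta\}\le C\sigma^{-\eta}(\delta/\tau)^m\tag{11}$$

with probability at least $2/5$. Call $E_j$ *rich at $t$* if (11) holds on a set of $\nu_j$-measure at least $1/5$. Each piece is rich with probability at least $1/5$. The expected $\mu$-mass of the rich pieces is thus at least $c/\log(1/\sigma)$.

Now apply Lemma A.2 to $\mu$ and $\pi_t^{m+1}$ at scale $C_1\tau$, with $\beta=s$ and $\zeta=\eta$. The constant $C_1$ is specified in Step 3. The bound

$$\mu\{q:|\pi_t^{m+1}(q-p)|\le C_1\tau\}\le C\sigma^{-\eta}\tau^{m+4\eta}\tag{12}$$

fails with probability at most $(C_1\sigma)^{c_2}=o(1/\log(1/\sigma))$. We can therefore fix $t$ so that the set $Y$ of points that lie in a rich piece and satisfy (12) has $\mu(Y)\ge c/\log(1/\sigma)$.

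*Step 3. Counting cells.* Give $\mathbb R^m$ orthonormal coordinates with first axis $e_t$. Partition $\mathbb R^m\times\mathbb R$ into cells of size $\delta\times\dots\times\delta\times\tau$. Call a cell *occupied* if it contains $\pi_t^{m+1}p$ for some $(t,p)\in G$. By (11), each rich piece supplies at least $c\sigma^\eta(\tau/\delta)^m$ occupied cells.

Take a maximal set $p_1,\dots,p_R\in Y$ whose images under $\pi_t^{m+1}$ are more than $C_1\tau$ apart. By maximality and (12),

$$R\ge c\,\sigma^\eta\tau^{-m-4\eta}/\log(1/\sigma).$$

Cells and images of pieces have diameter at most a constant times $\tau$, the constant depending only on $N$. For $C_1$ large in terms of $N$, the pieces containing different $p_i$ therefore supply different cells. As $\tau\le\sigma$, the number of occupied cells is at least

$$\frac{c\,\sigma^{2\eta}\tau^{-4\eta}\delta^{-m}}{\log(1/\sigma)}\ \ge\ \frac{c\,\sigma^{-2\eta}}{\log(1/\sigma)}\,\delta^{-m}.\tag{13}$$

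*Step 4. Pigeonholing.* Index the cells by $(i,j,l)\in\mathbb Z\times\mathbb Z^{m-1}\times\mathbb Z$. Declare two cells equivalent if their indices differ by an integer multiple of $(1/\sigma,0,-2)$.

An occupied cell has $|i|,|j|\le C/\delta$ and $|l|\le C/\tau$. It is equivalent to a cell with $l\in\{0,1\}$, the same $j$, and $|i|\le C/\delta+C/(\sigma\tau)$. Since $\delta\le\sigma\tau$, the occupied cells fall into $O(\delta^{-m})$ classes.

For small $\sigma$ this is fewer than (13). Hence two occupied cells differ by $v(1/\sigma,0,-2)$ for an integer $v$ with $1\le v\le C/\tau$. Let $p$ and $q$ occupy them, in that order, and put $z=v\delta/\sigma$. Then $z$ lies in the stated range, $|\pi_t^m(p-q)-ze_t|\le\sqrt m\,\delta$, and

$$(p-q)^{(m)}(t)\le(1-2v)\tau\le-\sigma^L.\qquad\square$$

The last lemma is the standard variance bound for Nelson–Aalen integrals (Ramlau-Hansen, 1983).

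**Lemma A.4** (Variance bound). *If $0\le\lambda\le\alpha$ and $\varphi$ is bounded and measurable on $[0,T]$, then*

$$\mathbb E\Big(\int\varphi\,d\hat\Lambda-\int\varphi\lambda\Big)^2\le\frac Cn\int\varphi^2,$$

*where $C$ depends only on $\alpha$ and $T$.*

*Proof.* The number at risk, $Y_n(y)$, is binomial with parameters $n$ and $S(y)\ge S(T)>0$. The difference $\int\varphi\,d\hat\Lambda-\int\varphi\lambda\mathbf 1\{Y_n>0\}$ is the terminal value of a martingale, with second moment

$$\int\varphi^2\lambda\,\mathbb E\frac{\mathbf 1\{Y_n>0\}}{Y_n}\le\frac2{nS(T)}\int\varphi^2\lambda.$$

The remaining term is at most $\mathbf 1\{Y_n(T)=0\}\int|\varphi|\lambda$ in absolute value. Its second moment is at most $C(1-S(T))^n\int\varphi^2$. □
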